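# One Bit per Image: How Often Can the Two Directions of Two-Way Labeling Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way labeling builds training pairs for unsupervised domain adaptation (UDA) by matching every source image to its nearest target image and every target image to its nearest source image. One might expect the two directions to select the same pairs once the domains are well aligned. We show that no fixed feature extractor achieves this, and we determine the exact ceiling. For independent samples of sizes $n$ and $m$, from any two domains and under any distance, every binomial moment of the number of agreed pairs is at most that of a hypergeometric variable with mean $nm/(n+m-1)$. All these bounds are attained simultaneously, and we give an exact formula for the gap. For $n=m$, the two directions coincide with probability at most $2/\binom{2n}{n}$. A trained extractor can pass the ceiling by memorizing its samples, and the price does not depend on the domains: agreement on a fraction $\gamma\ge 1/2$ of the images costs asymptotically $1-h_2(\gamma)$ bits per image, where $h_2$ is the binary entropy. We also solve the deterministic version of the problem for mini-batches drawn from an arbitrary square distance matrix.

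## 1 Introduction

Category-level UDA needs source–target pairs, and these must be found without target labels. In CDTrans, Xu et al. (2022) obtain them by two-way labeling. The set $\mathbb P_S$ pairs each source image with its nearest target image, and the set $\mathbb P_T$ does the reverse. Their union is filtered with class centers and fed to a cross-attention module. In the reported ablation the two sets differ greatly: $\mathbb P_S$ has a target recall of 6.6%, and $\mathbb P_T$ has a source recall of 8.0%.

It is tempting to blame all of this disagreement on the domain gap. With good enough features, the second direction would then become redundant, and agreement between the directions would be a filter with no loss of recall. This raises the question of the present paper. *Over all domains and all feature extractors, how large can $\mathbb P_S\cap\mathbb P_T$ be?*

We find that the best possible behavior, in every moment, is that of a distance matrix of pure noise. The bound on the mean alone is elementary. The difficulty lies in the higher moments and the tail, because the dependence among agreed pairs is governed by an arbitrary geometry. We avoid the geometry by using one fact for all sample sizes at once: the closest pair is always agreed. This gives an infinite family of linear identities, which can be combined so that every unwanted term has the same sign.

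The paper makes three contributions.

- We prove sharp, distribution-free bounds on all binomial moments of $|\mathbb P_S\cap\mathbb P_T|$, with an exact remainder and the cases of equality (Theorems 1 and 2).
- We determine how much information a trained extractor must store to exceed the ceiling. The answer is exact for complete agreement, and exact up to a logarithmic term otherwise (Theorem 3).
- We show that one circulant matrix maximizes all these moments over the mini-batches of a fixed $N\times N$ distance matrix (Theorem 4).

## 2 Related Work

### 2.1 Mutual Nearest Neighbors

Agreed pairs are also called mutual nearest neighbors or best buddies. They are used in template matching (Dekel et al., 2015), batch correction (Haghverdi et al., 2018) and word translation (Conneau et al., 2018). The closest analysis is by Oron et al. (2018). For equal samples from positive Lipschitz densities $f,g$ on an interval, they show that the expected agreed fraction tends to $\int fg/(f+g)\le 1/2$. Their integral formula for the mean is the one-dimensional, first-moment case of our Lemma 2.

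### 2.2 Random Common-Payoff Games

An entry that is optimal in both its row and its column is a pure Nash equilibrium of a common-payoff game. For i.i.d. entries, the number of equilibria was studied by Stanford (1999), and Roberts (2005) gave a simple formula for its law. Mimun et al. (2024) prove a law of large numbers in a model that includes this one. These works assume that different entries are independent, which a distance matrix does not satisfy. The same law appears in the circular form of the runs statistic of Wald and Wolfowitz (1940). The law is therefore classical. What is new here, to our knowledge, is that it is extremal.

### 2.3 Moment Identities and Information Bounds

Expressing counts through the probability content of empty regions goes back to Efron (1965), and Buchta (2005) extended this to higher moments for random convex hulls. Lemma 2 is of this type. The step from exponential moments to mutual information in Theorem 3 follows Russo and Zou (2016) and Xu and Raginsky (2017). The matching construction adapts the random coding argument of Shannon (1959).

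## 3 Problem Definition

Let $S=(X_1,\dots,X_n)$ and $T=(Y_1,\dots,Y_m)$ be independent i.i.d. samples from distributions $\mu$ and $\nu$ on a standard Borel space. A *distance* is any measurable real function $c(x,y)$, for example the cosine distance between features. No metric axiom is assumed.

A pair $(s,t)$ is **agreed** if $c(X_s,Y_t)$ is strictly smaller than all other entries in its row and its column of the matrix $(c(X_s,Y_t))_{s,t}$. Let $M$ be the number of agreed pairs.

We call $c$ *tie-free* if, for independent $X,X'\sim\mu$ and $Y,Y'\sim\nu$, the value $c(X,Y)$ almost surely differs from $c(X',Y)$ and $c(X,Y')$. In that case
$$M=|\mathbb P_S\cap\mathbb P_T|,\qquad |\mathbb P_S\cup\mathbb P_T|=n+m-M .$$

Ties do not affect upper bounds. Attach independent uniform marks $\xi_s,\eta_t$ to the images, and compare the vectors $(c(X_s,Y_t),\xi_s+\eta_t)$ lexicographically. This order is tie-free and keeps every agreed pair agreed. Our proofs use only comparisons, so they apply to it.

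Write $\ell=\min(n,m)$ and $(a)_k=a(a-1)\cdots(a-k+1)$. Logarithms are natural. Our benchmark is the number $H$ of marked items in $m$ draws without replacement from $n+m-1$ items, of which $n$ are marked:
$$\Pr(H=h)=\frac{\binom nh\binom{m-1}{h-1}}{\binom{n+m-1}{m}},\qquad \mathbb E\binom Hk=\frac{(n)_k(m)_k}{k!\,(n+m-1)_k}\qquad(1\le h,k\le \ell). \tag{1}$$

**Lemma 1** (classical). *The variable $M$ has the law of $H$ in each of the following models:*

*(i) the directed circle, where $\mu=\nu$ is uniform on $\mathbb R/\mathbb Z$ and $c(x,y)=(y-x)\bmod 1$;*

*(ii) a matrix of i.i.d. continuous entries.*

*Moreover, for uniform unit vectors in $\mathbb R^d$ with the cosine distance, $M$ converges in law to $H$ as $d\to\infty$.*

*Proof.* There are $(n)_k(m)_k/k!$ sets of $k$ pairs in distinct rows and columns. By (1), it suffices to show that $(1,1),\dots,(k,k)$ are all agreed with probability $1/(n+m-1)_k$.

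In (i), a pair is agreed exactly when $Y_t$ immediately follows $X_s$ on the circle. Gluing the $k$ pairs leaves $(n+m-k-1)!$ of the $(n+m-1)!$ cyclic orders.

In (ii), let $U_i$ be the union of the first $i$ rows and the first $i$ columns, so $|U_i|=i(n+m-i)$. The $k$ pairs are agreed with $c_{11}>\dots>c_{kk}$ exactly when $c_{ii}$ is the minimum on $U_i$ for every $i\le k$. The $i$th of these events is independent of the relative order within $U_{i-1}$. Summing over the $k!$ orders of the diagonal entries gives $k!\prod_i|U_i|^{-1}=1/(n+m-1)_k$.

For the last claim, write the unit vectors as normalized Gaussian vectors. By the central limit theorem, $(\sqrt d\,\langle X_s,Y_t\rangle)_{s,t}$ converges in law to an i.i.d. Gaussian matrix. The function $M$ is almost surely locally constant at that limit. ∎

## 4 Analysis

Section 4.1 derives the basic identity and applies it to complete agreement. Section 4.2 treats all moments. Sections 4.3 and 4.4 allow the features to depend on the data.

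### 4.1 Analysis I: Complete Agreement

Call a tuple $((x_1,y_1),\dots,(x_k,y_k))$ *consistent* if all $k$ diagonal pairs are agreed in the matrix $(c(x_i,y_j))_{i,j\le k}$. To such a tuple associate
$$\alpha=\mu\{x: c(x,y_i)>c(x_i,y_i)\ \text{for all } i\},\qquad \beta=\nu\{y: c(x_i,y)>c(x_i,y_i)\ \text{for all } i\}.$$
These are the probabilities that a new source image, or a new target image, disturbs none of the $k$ pairs. Draw the tuple from $(\mu\otimes\nu)^k$, and define a nonnegative measure on $[0,1]^2$ by
$$\rho_k(E)=\frac1{k!}\Pr\big(\text{the tuple is consistent and }(\alpha,\beta)\in E\big).$$
The measures $\rho_k$ do not depend on $n$ or $m$. Let $D=\partial_\alpha\partial_\beta$.

**Lemma 2.** *For all $n,m,k\ge1$,*
$$\mathbb E\binom Mk=\int D^k(\alpha^n\beta^m)\,d\rho_k .$$

*Proof.* Both sides vanish if $k>\ell$. Otherwise, fix $k$ pairs in distinct rows and columns and condition on their images. They are all agreed exactly when they are consistent and no remaining image disturbs them. The latter event has conditional probability $\alpha^{n-k}\beta^{m-k}$. Now sum over the $(n)_k(m)_k/k!$ choices. ∎

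**Lemma 3.** *If $c$ is tie-free, then every polynomial $G(\alpha,\beta)$ satisfies*
$$\sum_{k\ge1}\int(-D)^{k-1}G\;d\rho_k=\int_0^1\!\!\int_0^1G\,d\alpha\,d\beta . \tag{2}$$

*Proof.* The sum is finite, and both sides are linear in $G$. It is enough to take $G=D(\alpha^n\beta^m)=nm\,\alpha^{n-1}\beta^{m-1}$ for arbitrary $n,m\ge1$. The right side is then $1$. By Lemma 2, the left side is
$$\mathbb E\sum_{k\ge1}(-1)^{k-1}\binom Mk=\Pr(M\ge1).$$
This probability is $1$, because a smallest entry of the matrix is agreed. ∎

**Theorem 1.** *Let $n=m$. For all $\mu,\nu$ and $c$,*
$$\Pr(M=n)\le 2\Big/\binom{2n}{n},$$
*with equality on the directed circle.*

*Proof.* We may assume that $c$ is tie-free. The polynomials $G_i=(\alpha-\beta)^{2i}/(2i)!$ satisfy $-DG_i=G_{i-1}$ for $i\ge1$, and $DG_0=0$. Applying (2) to $G_{n-1}$ gives
$$\sum_{k=1}^{n}\int\frac{(\alpha-\beta)^{2n-2k}}{(2n-2k)!}\,d\rho_k=\frac{2}{(2n)!}.$$
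Every term is nonnegative, so $\rho_n$ has mass at most $2/(2n)!$. By Lemma 2, $\Pr(M=n)$ is $(n!)^2$ times this mass. The equality case follows from Lemma 1 and (1). ∎

### 4.2 Analysis II: All Moments

For the other moments we need polynomials with the same sign property as the $G_i$. They come from the classical solution of the inhomogeneous wave equation $-DG=f$ with zero data on the diagonal.

**Lemma 4.** *For a polynomial $f$, let*
$$Rf(\alpha,\beta)=\int_\beta^\alpha\!\!\int_\beta^a f(a,b)\,db\,da .$$
*Then $Rf$ is a polynomial that vanishes on the diagonal, and $-DRf=f$. If $f$ is positive almost everywhere on $[0,1]^2$, then $Rf>0$ at every point of $[0,1]^2$ off the diagonal.*

*Proof.* We have $\partial_\alpha Rf=\int_\beta^\alpha f(\alpha,b)\,db$, whose derivative in $\beta$ is $-f(\alpha,\beta)$. For $\alpha>\beta$, $Rf$ is the integral of $f$ over the triangle $\beta<b<a<\alpha$. For $\alpha<\beta$ both integrals reverse their orientation, so $Rf$ is the integral of $f$ over the triangle $\alpha<a<b<\beta$. ∎

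**Theorem 2.** *Let $c$ be tie-free, let $1\le j<\ell$, and put $f=D^{j+1}(\alpha^n\beta^m)$. Then*
$$\mathbb E\binom{H-1}{j}-\mathbb E\binom{M-1}{j}=\sum_{k=1}^{j}\int R^{\,j+1-k}f\;d\rho_k\ \ge\ 0. \tag{3}$$
*The difference is zero if and only if $\rho_1,\dots,\rho_j$ are concentrated on the diagonal $\alpha=\beta$.*

*Consequently, for every distance, with or without ties, and for all $k\ge1$, $z\ge1$ and $u\ge0$,*
$$\mathbb E\binom Mk\le\mathbb E\binom Hk,\qquad \mathbb Ez^M\le\mathbb Ez^H,\qquad \Pr\Big(M\ge\frac{nm}{n+m-1}+u\Big)\le e^{-2u^2/\ell}. \tag{4}$$

*Proof.* Apply (2) to $G=R^jf$. By Lemma 4,
$$(-D)^{k-1}G=\begin{cases}R^{\,j+1-k}f, & k\le j,\\[2pt] (-1)^{k-j-1}D^k(\alpha^n\beta^m), & k\ge j+1.\end{cases}$$
Since $M\ge1$, Pascal's rule gives $\sum_{k\ge j+1}(-1)^{k-j-1}\binom Mk=\binom{M-1}{j}$. With Lemma 2, identity (2) therefore becomes
$$\sum_{k=1}^{j}\int R^{\,j+1-k}f\,d\rho_k+\mathbb E\binom{M-1}{j}=\int_0^1\!\!\int_0^1R^jf\,d\alpha\,d\beta. \tag{5}$$

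The right side does not depend on $(\mu,\nu,c)$, so we may evaluate it on the directed circle. There, a new image from either domain disturbs $(x_i,y_i)$ exactly when it falls in the arc from $x_i$ to $y_i$. Hence $\alpha=\beta$, and the sum in (5) vanishes. By Lemma 1, the right side of (5) equals $\mathbb E\binom{H-1}{j}$. This proves the identity in (3).

The polynomial $f$ is a monomial with a positive coefficient. By Lemma 4, each $R^if$ with $i\ge1$ is zero on the diagonal and positive elsewhere in the square. This gives the inequality and its equality case.

For (4), break ties as in Section 3, which can only increase $M$. The inequality $\mathbb E\binom{M-1}j\le\mathbb E\binom{H-1}j$ holds for all $j\ge0$, since it is trivial for $j=0$ and $j\ge\ell$. The first two bounds now follow from
$$\binom Mk=\binom{M-1}{k}+\binom{M-1}{k-1},\qquad z^M=z\sum_{j\ge0}(z-1)^j\binom{M-1}{j}.$$
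Finally, the law of $H$ is symmetric in $n$ and $m$, so $H$ is hypergeometric with $\ell$ draws. Hoeffding (1963, Section 6) shows that such a variable satisfies $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{\lambda^2\ell/8}$. Markov's inequality with $\lambda=4u/\ell$ gives the last bound. ∎

The case $j=1$ has a simple meaning. For $n,m\ge2$, the mean reaches its ceiling exactly when almost every entry has the same population quantile in its row as in its column. This holds for uniform unit vectors with the cosine distance in every dimension $d\ge2$. Whenever it holds, (4) with $k=2$ also gives $\operatorname{Var}M\le\operatorname{Var}H$.

### 4.3 Analysis III: Trained Features

A *training procedure* is a Markov kernel that produces a parameter $\theta$ from $(S,T)$, together with a jointly measurable family of distances $c_\theta$. Let $M_\theta$ count the agreed pairs of $c_\theta$ on the same samples. We measure memorization by the mutual information $I(\theta;S,T)$, which is at most $B\log2$ if $\theta$ is stored in $B$ bits.

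Put $p=n/(n+m)$, $q=1-p$, $\kappa=nm/(n+m)$ and $L=2\log(n+m+1)$. Define
$$J(r)=n\,\mathrm{kl}(r/n,\,q)+m\,\mathrm{kl}(r/m,\,p),\qquad 0\le r\le\ell,$$
where $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. The function $J$ is continuous and convex, and it attains its minimum $0$ at $\kappa$.

**Lemma 5.** *For every integer $r\in[\kappa,\ell]$,*
$$e^{-J(r)-L}\le\Pr(H\ge r)\le\inf_{\lambda\ge0}\mathbb Ee^{\lambda(H-r)}\le e^{-J(r)+L}.$$

*Proof.* Let $\mathrm{bin}(K,a;h)=\binom Kh a^h(1-a)^{K-h}$. Formula (1) can be rewritten as
$$\Pr(H=h)=\frac h\kappa\cdot\frac{\mathrm{bin}(n,q;h)\,\mathrm{bin}(m,p;h)}{\mathrm{bin}(n+m,p;n)}.$$
We use the standard estimate $\frac1{K+1}\le \mathrm{bin}(K,a;h)\,e^{K\,\mathrm{kl}(h/K,a)}\le1$ (Cover and Thomas, 2006, Theorem 11.1.4). Since $r\ge\kappa$, it gives $\Pr(H=r)\ge e^{-J(r)}/((n+1)(m+1))$, which implies the first inequality. The second is Markov's inequality.

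Since $h\le\ell\le2\kappa$, the estimate also gives $\Pr(H=h)\le2(n+m+1)e^{-J(h)}$. For real $r\in[\kappa,\ell)$ choose $\lambda=J'(r)\ge0$. By convexity, $\lambda(h-r)-J(h)\le-J(r)$. Summing over the $\ell$ values of $h$ proves the third inequality, because $2\ell\le n+m$. The case $r=\ell$ follows since the infimum is nonincreasing in $r$ and $J$ is continuous. ∎

By (4) and Lemma 1, the supremum of $\Pr(M\ge r)$ over all domains and distances thus lies between $e^{-J(r)-L}$ and $e^{-J(r)+L}$. The same exponent is the price of memorization.

**Theorem 3.** *Let $r\in[\kappa,\ell]$ be an integer.*

*(a) For all $\mu$ and $\nu$, every training procedure with $\mathbb EM_\theta\ge r$ has $I(\theta;S,T)\ge J(r)-L$.*

*(b) Let $\mu$ and $\nu$ be atomless, and let $I_r$ be the infimum of $I(\theta;S,T)$ over procedures with $M_\theta\ge r$ almost surely. Then*
$$|I_r-J(r)|\le L,\qquad I_\ell=-\log\Pr(H=\ell).$$
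*This remains true if $c_\theta$ must be the cosine distance of one feature map shared by both domains.*

*Proof.* (a) Let $\theta'$ have the law of $\theta$ and be independent of the samples. Conditioning on $\theta'$ and using (4) gives $\mathbb Ee^{\lambda M_{\theta'}}\le\mathbb Ee^{\lambda H}$ for $\lambda\ge0$. The Donsker–Varadhan inequality states that $\mathbb E_PF\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ for bounded $F$. Apply it with $P$ the law of $(\theta,S,T)$, $Q$ the law of $(\theta',S,T)$, and $F=\lambda M_\theta$. This yields
$$I(\theta;S,T)\ge-\log\mathbb Ee^{\lambda(H-r)}\qquad(\lambda\ge0). \tag{6}$$
Lemma 5 now proves (a). For $r=\ell$, letting $\lambda\to\infty$ in (6) gives $I_\ell\ge-\log\Pr(H=\ell)$.

(b) In view of the above and Lemma 5, it suffices to prove $I_r\le-\log\Pr(H\ge r)$ using cosine distances.

Choose a Borel map to $[0,1)$ that carries the atomless measure $(\mu+\nu)/2$ to Lebesgue measure. Call the preimages of the dyadic intervals of length $2^{-g}$ the *cells of generation $g$*. Each cell has mass at most $2^{1-g}$ under both $\mu$ and $\nu$.

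Fix $g_0$, and let $\Gamma$ be the least $g\ge g_0$ at which the $n+m$ images occupy distinct cells. Then $\Pr(\Gamma>g)\le(n+m)^22^{-g}$ for $g\ge g_0$. Hence $\Gamma$ is finite almost surely, and $\mathbb E(\Gamma-g_0)\to0$ as $g_0\to\infty$. A nonnegative integer variable with mean $a$ has entropy at most $(1+a)\log(1+a)-a\log a$. So the entropy $\operatorname{Ent}(\Gamma)$ also tends to $0$.

A parameter $\theta$ consists of a generation $g$ and a unit vector in $\mathbb R^d$ for each of its cells. The feature of an image is the vector of its cell. Let $\pi_g$ be the law under which the generation is $g$ and the vectors are independent and uniform. Given the samples, the $n+m$ features under $\pi_\Gamma$ are independent and uniform. The event $\{M_\theta\ge r\}$ therefore has a probability $p_d$ that does not depend on the samples. By Lemma 1, $p_d\to\Pr(H\ge r)>0$.

For large $d$, let the procedure draw $\theta$ from $\pi_\Gamma$ conditioned on this event. Put $\pi=\sum_g\Pr(\Gamma=g)\,\pi_g$. When $\Gamma=g$, the conditional law of $\theta$ has density $\mathbf 1\{M_\theta\ge r\}/(\Pr(\Gamma=g)\,p_d)$ with respect to $\pi$. Consequently,
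$$I(\theta;S,T)\le\mathbb E\,\mathrm{KL}\big(P_{\theta\mid S,T}\,\|\,\pi\big)=\operatorname{Ent}(\Gamma)-\log p_d .$$
Let $g_0$ and $d$ tend to infinity. ∎

For $n=m$ and $r=\gamma n$, we have $J(r)/\log2=2n(1-h_2(\gamma))$. The price per image is therefore
$$1-h_2(\gamma)+O\Big(\frac{\log n}{n}\Big)\ \text{bits},$$
whose leading term is the rate–distortion function of a fair coin. For complete agreement, the infimum is exactly $\log_2\binom{2n}{n}-1$ bits in total.

### 4.4 Analysis IV: Mini-Batches

A large network can afford one bit per image. Even then, agreement within mini-batches is constrained, because the argument of Theorem 2 has a deterministic form.

**Theorem 4.** *Consider $N\times N$ real matrices with no ties within a row or a column. For all $1\le n,m\le N$ and $j\ge1$, the sum of $\binom{M-1}{j}$ over all $n\times m$ submatrices is maximized by the circulant $c_{st}=(t-s)\bmod N$.*

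*In particular, every $N\times N$ real matrix has at most*
$$\frac Nk\binom{N+k-1}{2k-1} \tag{7}$$
*submatrices of size $k\times k$ with $k$ agreed pairs. The circulant attains (7) for every $k$.*

*Proof.* Call a set $\omega$ of entries in distinct rows and columns consistent if all of them are agreed in the submatrix that they span. Let $a(\omega)$ and $b(\omega)$ count the other rows and the other columns that disturb no entry of $\omega$. Replace $D$ by the mixed difference
$$\Delta G(a,b)=G(a+1,b+1)-G(a+1,b)-G(a,b+1)+G(a,b),$$
and replace $\alpha^n\beta^m$ by $w=\binom an\binom bm$. Since $\Delta^kw=\binom a{n-k}\binom b{m-k}$, double counting gives
$$\sum_{n\times m\text{ submatrices}}\binom Mk=\sum_{|\omega|=k}\Delta^kw\,(a(\omega),b(\omega)), \tag{8}$$
where $\omega$ ranges over consistent sets.

Every nonempty submatrix has $M\ge1$. Taking the alternating sum of (8), we obtain for $G=\Delta w$
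$$\sum_{\omega\ne\emptyset}(-\Delta)^{|\omega|-1}G\,(a(\omega),b(\omega))=\sum_{0\le a,b<N}G(a,b), \tag{9}$$
since both sides equal $\binom Nn\binom Nm$. As $a(\omega),b(\omega)\le N-|\omega|$, this identity involves only values of $G$ on $\{0,\dots,N-1\}^2$. The functions $\binom a{n-1}\binom b{m-1}$ with $1\le n,m\le N$ span all functions on that grid. Hence (9) holds for every $G$.

Let $\varepsilon_{ih}=1/2$ if $i=h$, and $\varepsilon_{ih}=1$ otherwise. For nonnegative integers $a,b$, define
$$Rf(a,b)=\begin{cases}\sum_{b\le h\le i<a}\varepsilon_{ih}f(i,h), & a\ge b,\\[2pt] \sum_{a\le i\le h<b}\varepsilon_{ih}f(i,h), & a\le b.\end{cases}$$
This operator preserves nonnegativity, and $Rf$ vanishes on the diagonal. It also satisfies $-\Delta Rf=f$. Off the diagonal this follows by telescoping. On the diagonal it reads $Rf(a+1,a)+Rf(a,a+1)=f(a,a)$.

Take $f=\Delta^{j+1}w\ge0$ and $G=R^jf$ in (9). As in (5), we get
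$$\sum_{1\le|\omega|\le j}R^{\,j+1-|\omega|}f\,(a(\omega),b(\omega))+\sum_{n\times m\text{ submatrices}}\binom{M-1}{j}=\sum_{0\le a,b<N}R^jf(a,b).$$
The right side does not depend on the matrix, and the first sum is nonnegative. For the circulant, the sets $\{s':c_{s't}\le c_{st}\}$ and $\{t':c_{st'}\le c_{st}\}$ are both the cyclic interval from $s$ to $t$. So $a(\omega)=b(\omega)$ for all $\omega$, and the first sum is zero. This proves that the circulant is extremal.

For (7), the case $k=1$ is immediate. For $k\ge2$, remove ties by a small perturbation, which keeps agreed pairs agreed, and take $n=m=k$ and $j=k-1$. It remains to count the consistent $k$-sets of the circulant. These are the families of $k$ disjoint cyclic intervals. Distinguish one interval and choose its start in $N$ ways. Then choose $k$ positive lengths and $k$ nonnegative gaps with total $N$, in $\binom{N+k-1}{2k-1}$ ways. Each family is counted $k$ times. ∎

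## 5 Discussion

### 5.1 Comparison to Earlier Results

| Work | Setting | Conclusion |
|---|---|---|
| Roberts (2005) | i.i.d. entries | Law of $M$ |
| Oron et al. (2018) | Regular densities on an interval, $n=m\to\infty$ | Limit of $\mathbb EM/n$ |
| Mimun et al. (2024) | Independent action profiles | Mean and law of large numbers |
| Theorem 2 | Any domains, distance and sample sizes | Sharp bounds on all binomial moments |
| Theorem 3 | Distance trained on the samples | Information cost of agreement |
| Theorem 4 | Any square matrix | Exact extremum over submatrices |

For two-way labeling, Theorem 2 explains why the union is needed. A method that keeps only agreed pairs has recalls $Rec_s=M/n$ and $Rec_t=M/m$. With any extractor trained on independent data,
$$\mathbb E\,[Rec_s+Rec_t]\le1+\frac1{n+m-1}.$$
The two recalls therefore share a budget of about 100%, however well the domains are aligned. By comparison, Xu et al. (2022) report 97.8% and 94.8% for the union with center-aware filtering. Their one-way recalls are far below our ceiling, so the theorem does not explain those particular numbers. It limits what better features could achieve.

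### 5.2 Ablation Study

#### 5.2.1 Different Comparisons

Theorem 2 cannot be strengthened to $\Pr(M\ge r)\le\Pr(H\ge r)$ for all $r$. Take $n=m=3$ and uniform samples on $\mathbb R/\mathbb Z$ with the ordinary arc distance. Then $\rho_1$ lies on the diagonal, so $\mathbb EM=\mathbb EH$.

With $\delta=1/20$, the points $x_1=0$, $y_1=2\delta$, $y_2=3\delta$, $x_2=5\delta$ form a consistent tuple with $\alpha=1-5\delta$ and $\beta=1-8\delta$. Consistency and $\alpha\ne\beta$ persist in a neighborhood, so $\rho_2$ is not concentrated on the diagonal. Theorem 2 with $j=2$ gives $\Pr(M=3)<\Pr(H=3)$. Since the means are equal, $\Pr(M\ge2)>\Pr(H\ge2)$.

#### 5.2.2 Different Distances in the Two Directions

Lemma 3 requires both directions to use the same distance. Suppose instead that source images choose by $c$ and target images choose by another function $c'$, as with asymmetric attention scores. For $n=m$, a ceiling survives:
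$$\Pr\Big(M\ge\frac{n+1}2+u\Big)\le e^{-2u^2/n}\qquad(u\ge0). \tag{10}$$

To prove this, fix the first $k\le n$ diagonal pairs. Let $A$ be the event that each of their source images strictly prefers its partner among the $k$ targets, and let $A'$ be the reverse event. Define $\beta$ using $c$ and $\alpha$ using $c'$. By Cauchy–Schwarz, the probability that all $k$ pairs are agreed is
$$\mathbb E\big[\mathbf 1_A\mathbf 1_{A'}(\alpha\beta)^{n-k}\big]\le\Big(\mathbb E\big[\mathbf 1_A\beta^{2n-2k}\big]\;\mathbb E\big[\mathbf 1_{A'}\alpha^{2n-2k}\big]\Big)^{1/2}.$$

Draw $K=2n-k$ targets, and let $v_t$ be the $\mu$-mass of the source images that strictly prefer $Y_t$ to all the others. Then $\mathbb E[\mathbf 1_A\beta^{2n-2k}]=\mathbb E[v_1\cdots v_k]$. The $v_t$ are exchangeable and sum to at most $1$, so Maclaurin's inequality bounds this expectation by $K^{-k}$. The other factor is treated in the same way. By the inequality of arithmetic and geometric means,
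$$\mathbb E\binom Mk\le\binom nk\frac{(n)_k}{(2n-k)^k}\le\binom nk\Big(\frac{n-(k-1)/2}{2n-k}\Big)^k\le\binom nk\Big(\frac{n+1}{2n}\Big)^k.$$
Thus, for $z\ge1$, $\mathbb Ez^M$ is at most its value for a binomial variable with parameters $n$ and $(n+1)/(2n)$. The Chernoff–Hoeffding bound gives (10). We do not know whether the sharp moment bounds in (4) extend to this setting.

#### 5.2.3 Different Features

There is no nontrivial universal lower bound on agreement. A tie-free additive distance $c(x,y)=\varphi(x)+\psi(y)$ always has $M=1$. In the other direction, reaching the ceiling does not certify precision. Uniform unit features that are independent of the class labels attain the maximal mean, and they pair classes at chance level.

## 6 Conclusion

We have determined how far the two directions of two-way labeling can agree. For any fixed features, all binomial moments of the overlap are bounded by those of a matrix of independent noise, so about half of two equal samples is the most that can be expected. Agreement on a larger fraction requires memorization, at a price that rises to one bit per image and is the same for all atomless domains. Better alignment alone cannot make the second direction redundant.

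## References

- C. Buchta. An identity relating moments of functionals of convex hulls. *Discrete & Computational Geometry*, 33, 2005.
- A. Conneau, G. Lample, M. Ranzato, L. Denoyer and H. Jégou. Word translation without parallel data. *ICLR*, 2018.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- T. Dekel, S. Oron, M. Rubinstein, S. Avidan and W. T. Freeman. Best-buddies similarity for robust template matching. *CVPR*, 2015.
- B. Efron. The convex hull of a random set of points. *Biometrika*, 52, 1965.
- L. Haghverdi, A. T. L. Lun, M. D. Morgan and J. C. Marioni. Batch effects in single-cell RNA-sequencing data are corrected by matching mutual nearest neighbors. *Nature Biotechnology*, 36, 2018.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- H. A. Mimun, M. Quattropani and M. Scarsini. Best-response dynamics in two-person random games with correlated payoffs. *Games and Economic Behavior*, 2024. arXiv:2209.12967.
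- S. Oron, T. Dekel, T. Xue, W. T. Freeman and S. Avidan. Best-buddies similarity: robust template matching using mutual nearest neighbors. *IEEE TPAMI*, 2018. arXiv:1609.01571.
- D. P. Roberts. Pure Nash equilibria of coordination matrix games. *Economics Letters*, 89, 2005.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.
- W. Stanford. On the number of pure strategy Nash equilibria in finite common payoffs games. *Economics Letters*, 62, 1999.
- A. Wald and J. Wolfowitz. On a test whether two samples are from the same population. *Annals of Mathematical Statistics*, 11, 1940.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- T. Xu, W. Chen, P. Wang, F. Wang, H. Li and R. Jin. CDTrans: Cross-domain transformer for unsupervised domain adaptation. *ICLR*, 2022. arXiv:2109.06165.
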